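\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Almost Sure Convergence of the Sequential Penalty Method\\ via a Sign Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the subproblems of a quadratic penalty method are handed to a stochastic solver, their approximate stationarity is typically known only in expectation. Lanzillotta et al.\ proved that iterates confined to a compact set nevertheless have, almost surely, a limit point which is feasible and KKT-stationary provided it satisfies an extended linear independence condition. In this paper we give a short and elementary proof of the full theorem. The usual arguments obtain the Lagrange multipliers as limits of multiplier estimates, by compactness or by matrix inversion. We omit this step and look instead at the limit of a directional derivative of the penalty term. This limit is finite, which gives feasibility, and nonnegative, which gives the remaining KKT conditions.
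\end{abstract}

\section{Introduction}
Requirements on the outputs of a learning model can often be written as constraints of the training problem. Sequential penalty methods are a convenient way to handle them, since every subproblem is unconstrained and can be treated with stochastic gradient steps. The price is that the subproblems are solved only approximately, and only in expectation. The main theorem of \citet[Th.~3]{lanzillotta} states that this is still enough to reach Karush--Kuhn--Tucker (KKT) points along a subsequence, with probability one and under a constraint qualification. Our aim is to simplify its proof.

The probabilistic part of the theorem is standard. Summable bounds in expectation give almost sure convergence, as used for instance by \citet[Th.~2.1]{geiersbach} for a stochastic augmented Lagrangian method. The work lies in the analysis of a single sample path, which customarily revolves around a sequence of multiplier estimates. \citet{lanzillotta} first establish feasibility, then prove by contradiction that the estimates are bounded, and finally extract a convergent subsequence of them. Normalization arguments of this type go back at least to \citet{mcshane}; see \citet{haeser} for a concise recent account. The textbook alternative, usually presented for equality constraints, solves for the estimates by inverting a Gram matrix at each iterate (\citealp[Sec.~4.2]{bertsekas}; \citealp[Th.~17.2]{nocedal}). Bounds on the estimates also appear in the complexity analysis of a single-loop stochastic penalty method by \citet{curtis}.

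The theorem, however, asserts only that multipliers exist, and we show that this follows from a consideration of signs. The ingredients are classical. Our test directions are, up to sign, those of \citet{mf}. The closest uses of them known to us are in the derivative-free penalty methods of \citet{liuzzi} and \citet{brilli}, where the multipliers are still obtained as limits of estimates. Proving a directional inequality first and deducing multipliers afterwards is the order followed by \citet{kt}, and our last step is the easy, linearly independent case of Farkas' lemma, which we prove directly. What we contribute is the combination of these ideas into a proof; the theorem itself is not ours.

Sections~\ref{sec:problem} and~\ref{sec:penalty} fix the problem and the method. Section~\ref{sec:conv} states the theorem, explains the argument and compares it with earlier ones. The complete proof is in Appendix~\ref{app:proof}. In summary:
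\begin{itemize}
\item we prove the whole theorem, including its version without compactness, with no added assumption and no auxiliary result from optimization theory;
\item we read feasibility, stationarity and the signs of the multipliers from the same scalar limit;
\item we need no bound or limit for the multiplier estimates, no further subsequence once the limit point is chosen, and no linear independence at any other point.
\end{itemize}

\section{Problem Statement}\label{sec:problem}
Given continuously differentiable functions $f,g_1,\ldots,g_m:\mathbb{R}^n\to\mathbb{R}$, we consider
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb{R}^n}\;f(x)\qquad\text{s.t. } g_i(x)\le 0,\quad i=1,\ldots,m.
\end{equation}
The setting of \citet{lanzillotta} also includes Lipschitz gradients and a lower bound on $f$. Neither plays a role in the theorem studied here.

\begin{definition}[KKT point]
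A point $x$ is a \emph{KKT point} of problem (\ref{eq:prob}) if it is feasible and some $\lambda\in\mathbb{R}^m$ satisfies
\[
\nabla f(x)+\sum_{i=1}^m\lambda_i\nabla g_i(x)=0,\qquad \lambda_i\ge0,\quad \lambda_ig_i(x)=0\quad(i=1,\ldots,m).
\]
\end{definition}

Limit points are not known in advance to be feasible, so the constraint qualification also involves the violated constraints.

\begin{definition}[E-LICQ]
For $x\in\mathbb{R}^n$, put $I_+(x)=\{i\mid g_i(x)\ge0\}$. The \emph{extended linear independence constraint qualification} (E-LICQ) holds at $x$ when the family $(\nabla g_i(x))_{i\in I_+(x)}$ is linearly independent.
\end{definition}

\section{The Sequential Penalty Method with Stationarity in Expectation}\label{sec:penalty}
The method replaces problem (\ref{eq:prob}) by unconstrained problems with the following objective.

\begin{definition}[Quadratic penalty]
For $\tau>0$, we set
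\[
P_\tau(x)=f(x)+\frac{\tau}{2}\sum_{i=1}^m\max\{0,g_i(x)\}^2.
\]
\end{definition}

Given penalty parameters $\tau_k$ and tolerances $\epsilon_k$, an inner solver returns random vectors $x^k\in\mathbb{R}^n$, defined on a common probability space, such that
\begin{equation}\label{eq:expect}
\mathbb{E}\bigl[\|\nabla P_{\tau_k}(x^k)\|\bigr]\le\epsilon_k.
\end{equation}
Nothing else is assumed about the solver. Since $\frac12\max\{0,t\}^2$ has derivative $\max\{0,t\}$, we have
\begin{equation}\label{eq:grad}
\nabla P_{\tau_k}(x^k)=\nabla f(x^k)+\sum_{i=1}^m w_i^k\,\nabla g_i(x^k),\qquad w_i^k=\tau_k\max\{0,g_i(x^k)\}\ge0.
\end{equation}
The weights $w^k_i$ are the multiplier estimates mentioned in the introduction.

\section{Convergence Analysis}\label{sec:conv}
We use two basic facts about nonnegative random variables $Y,Y_1,Y_2,\ldots$ \citep[Ch.~1]{durrett}. The first is Markov's inequality: $\mathbb{P}(Y>\eta)\le\mathbb{E}[Y]/\eta$ for $\eta>0$. The second is monotone convergence: $\mathbb{E}[\sum_jY_j]=\sum_j\mathbb{E}[Y_j]$.

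\subsection{Convergence of the Outer Loop}
Items (i), (ii) and (iv) below make up Theorem~3 of \citet{lanzillotta}. Item (iii) is the version without compactness that they note after its statement.

\begin{theorem}\label{thm:main}
Suppose that $\tau_k\to\infty$, $\epsilon_k\to0$ and (\ref{eq:expect}) holds for every $k$. Then:
\begin{itemize}
\item[(i)] $\|\nabla P_{\tau_k}(x^k)\|\to0$ in probability;
\item[(ii)] there are deterministic indices $k_1<k_2<\cdots$ such that $\|\nabla P_{\tau_{k_j}}(x^{k_j})\|\to0$ almost surely;
\item[(iii)] almost surely, every limit point of $\{x^{k_j}\}$ at which the E-LICQ holds is feasible and is a KKT point of problem (\ref{eq:prob});
\item[(iv)] if $\{x^k\}$ lies in a compact set, then almost surely it has a limit point which, if it satisfies the E-LICQ, is feasible and is a KKT point of problem (\ref{eq:prob}).
\end{itemize}
\end{theorem}
\begin{proof}
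See Appendix~\ref{app:proof}.
\end{proof}

The idea is as follows. At a limit point $\bar x$, take a direction $d$ along which all active and violated constraints have positive slope. Near $\bar x$, every constraint then makes a nonnegative contribution to the slope of the penalty term along $d$, so the contributions cannot cancel. Their sum tends to $-\nabla f(\bar x)^\top d$. This number is finite, which leaves no room for a violated constraint. It is also nonnegative for every such $d$, and this is the KKT condition in directional form.

The argument uses only three properties of the weights along a subsequence converging to $\bar x$: they are nonnegative, they eventually vanish if $g_i(\bar x)<0$, and they tend to $+\infty$ if $g_i(\bar x)>0$. It therefore applies unchanged to the linear penalty $f+\tau_k\sum_i\max\{0,g_i\}$ used in the experiments of \citet{lanzillotta}. One replaces $\nabla P_{\tau_k}(x^k)$ by a random subgradient $\nabla f(x^k)+\sum_iw_i^k\nabla g_i(x^k)$, where $w_i^k\in[0,\tau_k]$ equals $0$ if $g_i(x^k)<0$ and $\tau_k$ if $g_i(x^k)>0$. This observation concerns the outer loop only; we make no claim that a given inner solver attains the corresponding version of (\ref{eq:expect}).

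\subsection{Comparison with Earlier Arguments}
A fair comparison must include the shortest adaptations of the classical arguments, as well as the original proof. Suppose that $x^k\to\bar x$ and $\nabla P_{\tau_k}(x^k)\to0$, that the E-LICQ holds at $\bar x$, and that the constraints outside $I_+(\bar x)$ have been discarded.

In the normalization argument, one scales $(1,w^k)$ to unit length, extracts a convergent subsequence, and passes to the limit in the rescaled identity (\ref{eq:grad}). One then rules out a zero first entry, undoes the scaling, and obtains feasibility from $w^k/\tau_k\to0$.

In the inversion argument, one shows that the matrix $A_k$ with columns $\nabla g_i(x^k)$ eventually has full column rank, and writes
\[
w^k=(A_k^\top A_k)^{-1}A_k^\top\bigl(\nabla P_{\tau_k}(x^k)-\nabla f(x^k)\bigr).
\]
Continuity of the matrix inverse shows that $w^k$ converges. One then returns to (\ref{eq:grad}) for stationarity and to $w^k/\tau_k\to0$ for feasibility.

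\begin{table}[ht]
\centering
\caption{What each argument needs once the limit point has been fixed.}
\label{tab:compare}
\footnotesize
\begin{tabular}{llcl}
\toprule
Argument & Intermediate claim & Further extractions & Analytic tool\\
\midrule
\citet{lanzillotta} & $w^k$ is bounded & 2 & Bolzano--Weierstrass\\
Normalization & scaled $(1,w^k)$ has a limit point & 1 & Bolzano--Weierstrass\\
 & with nonzero first entry & & \\
Inversion & $w^k$ converges & 0 & stability of full rank,\\
 & & & continuity of the inverse\\
\midrule
This paper & a scalar limit is nonnegative & 0 & limit rules in $\mathbb{R}$\\
\bottomrule
\end{tabular}
\end{table}

As Table~\ref{tab:compare} shows, each earlier route proves a compactness or convergence property of $\{w^k\}$ that the theorem does not ask for, and needs a tool to do so. In our proof the multipliers are coordinates of $-\nabla f(\bar x)$ in a fixed basis, and only their signs have to be checked. The result is much shorter than the original proof. The two classical adaptations are themselves brief, and the gain over them lies in removing this intermediate result together with the tool behind it.

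\section{Conclusions}
We have derived the almost sure convergence theorem for the sequential penalty method from a summable choice of tolerances and the sign of a directional derivative. The proof does not depend on the quadratic form of the penalty. For the linear penalty, what remains to be examined is whether practical inner solvers deliver approximate stationarity in expectation.

\appendix
\section{Proof of the Convergence Theorem}\label{app:proof}
We repeat the statement for convenience.

\setcounter{theorem}{0}
\begin{theorem}
Suppose that $\tau_k\to\infty$, $\epsilon_k\to0$ and (\ref{eq:expect}) holds for every $k$. Then:
\begin{itemize}
\item[(i)] $\|\nabla P_{\tau_k}(x^k)\|\to0$ in probability;
\item[(ii)] there are deterministic indices $k_1<k_2<\cdots$ such that $\|\nabla P_{\tau_{k_j}}(x^{k_j})\|\to0$ almost surely;
\item[(iii)] almost surely, every limit point of $\{x^{k_j}\}$ at which the E-LICQ holds is feasible and is a KKT point of problem (\ref{eq:prob});
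\item[(iv)] if $\{x^k\}$ lies in a compact set, then almost surely it has a limit point which, if it satisfies the E-LICQ, is feasible and is a KKT point of problem (\ref{eq:prob}).
\end{itemize}
\end{theorem}

\begin{proof}
Put $Y_k=\|\nabla P_{\tau_k}(x^k)\|$. For every $\eta>0$ we have $\mathbb{P}(Y_k>\eta)\le\epsilon_k/\eta\to0$, which is (i). Choose $k_1<k_2<\cdots$ with $\sum_j\epsilon_{k_j}<\infty$. Then $\sum_jY_{k_j}$ has finite expectation, so it is almost surely finite, and (ii) follows.

For (iii), fix an outcome with $Y_{k_j}\to0$ and a limit point $\bar x$ of $\{x^{k_j}\}$ at which the E-LICQ holds. From now on, $k$ runs through a subsequence of $\{k_j\}$ along which $x^k\to\bar x$. Number the constraints so that $I_+(\bar x)=\{1,\ldots,p\}$, where $p=0$ is allowed. Complete the independent vectors $a_i=\nabla g_i(\bar x)$, $i\le p$, to a basis $a_1,\ldots,a_n$ of $\mathbb{R}^n$, and write
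\[
-\nabla f(\bar x)=\sum_{i=1}^nc_ia_i.
\]
Take any $s\in\mathbb{R}^n$ with $s_1,\ldots,s_p>0$, and let $d$ solve $a_i^\top d=s_i$, $i=1,\ldots,n$. For $p<i\le m$ we have $g_i(\bar x)<0$, so eventually $w_i^k=0$. Hence, for large $k$, (\ref{eq:grad}) gives
\begin{equation}\label{eq:key}
\sum_{i=1}^p w_i^k\,\nabla g_i(x^k)^\top d
=\bigl(\nabla P_{\tau_k}(x^k)-\nabla f(x^k)\bigr)^\top d
\;\longrightarrow\;\sum_{i=1}^nc_is_i.
\end{equation}
Every term on the left is eventually nonnegative, because $w_i^k\ge0$ and $\nabla g_i(x^k)^\top d\to s_i>0$.

\emph{The limit in (\ref{eq:key}) is finite}, whereas a term with $g_i(\bar x)>0$ would tend to $+\infty$, since $\tau_k\to\infty$. Thus $g_i(\bar x)=0$ for all $i\le p$, and $\bar x$ is feasible.

\emph{The limit in (\ref{eq:key}) is nonnegative}, so $\sum_{i=1}^nc_is_i\ge0$ whenever $s_1,\ldots,s_p>0$. Vary one coordinate of $s$ in this inequality, keeping the others equal to $1$. For $i\le p$, letting $s_i\to+\infty$ gives $c_i\ge0$. For $p<i\le n$, letting $s_i\to\pm\infty$ gives $c_i=0$. Therefore $\bar x$ is a KKT point with multiplier $\lambda=(c_1,\ldots,c_p,0,\ldots,0)\in\mathbb{R}^m$, which proves (iii).

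Finally, in a compact set $\{x^{k_j}\}$ has a limit point, and this is also a limit point of $\{x^k\}$. So (iv) follows from (iii).
\end{proof}

\end{document}
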